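# Tractable Sparse Regression Under Unknown Covariate Shift

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adding correctly labelled observations to a sparse regression problem cannot make it statistically harder, yet it can destroy the guarantees of efficient estimators. We study $n$ observations of which an unknown $m$ have well-conditioned covariates, for example Gaussian ones, and the rest are arbitrary. We give a convex procedure whose squared error for a $k$-sparse signal at noise level $\sigma$ is, up to logarithms,
$$\sigma^2\min\{1,\ k/m+k\min(n,k^2)/m^2\}.$$
It is consistent once $m\gg k^{3/2}$, whereas earlier efficient methods needed $m\gg\min(k^2,\sqrt{kn})$. We prove matching lower bounds for statistical query algorithms and low-degree tests, although $m\gg k$ suffices for exhaustive search.

## 1 Introduction

Large regression datasets are usually pooled from many sources. Some sources vary their covariates in every direction, others produce nearly collinear covariates, and the origin of each observation is often lost. If one regression function holds throughout, we would like the pooled sample to be at least as useful as its best part.

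Formally, we observe $n$ independent pairs from
$$
Y=\langle X,\theta^\star\rangle+\xi,\qquad X\sim P_X=\alpha Q_0+(1-\alpha)Q_1. \tag{1}
$$
Here $\theta^\star\in\mathbb R^d$ has at most $k$ nonzero entries and $\xi$ is noise of level $\sigma$. The component $Q_0$ is well conditioned, say $N(0,I_d)$, while $Q_1$ is arbitrary and unknown. About $m=\alpha n$ observations come from $Q_0$. Equivalently, (1) is covariate shift from the source $P_X$ to the target $Q_0$, with an unknown likelihood ratio bounded by $1/\alpha$. For isotropic $Q_0$, the excess risk on the target is $\|\hat\theta-\theta^\star\|_2^2$.

In kernel regression, such a shift only replaces $n$ by $\alpha n$, and an efficient estimator achieves this without the likelihood ratio [16]. Pathak and Ma [19] prove the analogous statement for sparse regression with an invertible Gram matrix, and show that the Lasso does not achieve it. Their estimator has no guarantee in the high-dimensional regime $m\ll d$. There, best subset selection still attains the rate $\sigma^2k/m$, but to our knowledge the best rate attainable by efficient methods has been open.

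### 1.1 Overview of results

We suppress logarithmic factors in $n$ and $d$ in this section. Our main result (Theorem 1 and Corollary 1) is a polynomial-time estimator with squared error
$$
\sigma^2\min\Big\{1,\ \frac km+\frac{k\min(n,k^2)}{m^2}\Big\}. \tag{2}
$$
The table compares it with what existing methods give in model (1).

| Estimator | Squared error$/\sigma^2$ | Requires |
|---|---|---|
| Best subset selection (exponential time) | $k/m$ | $m\gtrsim k$ |
| Lasso on all bounded rows [2] | $kn/m^2$ | $m\gtrsim k$ |
| Semi-random sparse recovery [14] | $1$ | $m\gtrsim k$ |
| Optimized contrasts [12] | $k/m$ | $m\gtrsim k^2$ |
| Thresholded least squares [19] | $k/m$ | $m\gtrsim d$ |
| **Theorem 1** | $k/m+k\min(n,k^2)/m^2$ | $m\gtrsim k$ |

Thus arbitrary rows never do more harm than $k^2$ of them can do to the Lasso bound.

Theorem 2 shows that statistical query algorithms cannot improve on (2) when $d\ge 2k^2$, even if they know that $Q_0=N(0,I_d)$. It also gives the corresponding bound for low-degree tests. Writing $B=1/\alpha$, both the upper and the lower bound put the number of samples needed for a small error $\varepsilon\sigma$ at
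$$
\frac{Bk}{\varepsilon^2}+\min\Big\{\frac{B^2k}{\varepsilon^2},\ \frac{Bk^{3/2}}{\varepsilon}\Big\}.
$$
Only the first term is statistically necessary. If the likelihood ratio were known, rejection sampling followed by the Lasso would remove the second. The ratio therefore leaves the minimax rate unchanged but has computational value.

Our procedure builds on the marginal distributionally robust optimization (DRO) of Duchi, Hashimoto and Namkoong [9]. They control a latent mixture component through the subpopulation on which a *conditional* risk $\ell(X)$ is largest, using the representation
$$
\mathbb E\,(\ell(X)-\eta)_+=\sup_{h:\mathbb R^d\to[0,1]}\mathbb E\big[h(X)(\ell(X)-\eta)\big]. \tag{3}
$$
The witness $h$ depends on the covariates alone, so it does not select observations for their noise. It also inherits regularity from $\ell$, which allows it to generalize.

We apply (3) to $\langle X,u\rangle^2$, the conditional excess risk of an estimation error $u$. We minimize over a semidefinite relaxation of the sparse directions $u$, and use the resulting witness to weight the Lasso. If the witness selects many rows, duality certifies that they are well conditioned. If it selects few, then on held-out data it retains most of the latent component and only about $k^2$ rows in total.

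### 1.2 Related work

**Covariate shift and robust optimization.** The mixture formulation, the distinction between marginal and joint reweighting, and the use of (3) for conditional risks come from [9]. The underlying duality is that of conditional value-at-risk [20]. That work minimizes a worst-case loss under nonparametric assumptions and does not consider sparsity or computational limits. The closest results on our estimation problem are those of [19].

**Semi-random models.** Kelner, Li, Liu, Sidford and Tian [14] study sparse recovery when rows are added to a restricted isometry. They obtain exact noiseless recovery in nearly linear time, even if the added rows depend on the original ones. Their weights depend on residuals, and their noisy guarantee scales with the largest noise coordinates, so it does not give consistency. Cheng and Ge [6] earlier used semidefinite reweighting for semi-random matrix completion.

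**Verifiable design conditions.** Juditsky and Nemirovski [12] optimize a contrast matrix $H$ subject to $I-H^\top\mathbf X$ having entries $O(1/k)$, where $\mathbf X$ is the design matrix. The Gaussian rows alone supply such an $H$ when $m\gtrsim k^2\log d$, which gives the entry in our table. The rescaled Lasso [13] repairs a design by scaling its columns and also uses $k^2$ samples. Our relaxation is the sparse PCA relaxation of [7]. Our analysis uses the small-ball method [17] and a margin argument based on Maurey sampling [21].

**Computational lower bounds.** Zhang, Wainwright and Jordan [22] prove hardness of prediction for worst-case designs. Negatively spiked covariances appear in [4], and give $k$-to-$k^2$ gaps for correlated Gaussian designs in [5, 13]. Those designs contain no large well-conditioned component. We mix a negative spike with such a component, and analyze the mixture with the standard techniques of [8, 10, 15].

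## 2 Estimation With a Latent Covariate Component

Our upper bounds hold in a model slightly more general than (1). Throughout, $C$ and $C_0$ denote universal constants and $\delta\in(0,1)$.

**Assumption A1.** There is an unknown set $G\subset[n]$ of size $m$ such that the rows $(X_i)_{i\in G}$ are i.i.d. from $Q_0$ and independent of the remaining rows. The responses are $Y_i=\langle X_i,\theta^\star\rangle+\xi_i$, with $\theta^\star$ $k$-sparse. Given all rows, the $\xi_i$ are independent and satisfy $\mathbb Ee^{s\xi_i}\le e^{\sigma^2s^2/2}$ for all $s$, where $\sigma>0$.

**Assumption A2.** There are $\gamma,R>0$ such that, for every unit vector $u$,
$$
Q_0(|\langle X,u\rangle|<\gamma)\le\tfrac1{16},\qquad Q_0(\|X\|_\infty>R)\le\tfrac1{16}.
$$

Write $K=R/\gamma\ge1$. For $N(0,\Sigma)$ we may take $\gamma=\sqrt{\lambda_{\min}(\Sigma)}/13$ and $R^2=2\max_j\Sigma_{jj}\log(32d)$. For isotropic log-concave $Q_0$, we may take $\gamma$ constant and $R=O(\log d)$.

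The errors of $\ell_1$ methods point in directions belonging to
$$
\mathcal C=\{u:\|u\|_2=1,\ \|u\|_1\le4\sqrt k\}.
$$
Any large enough part of $Q_0$ sees all of these directions.

**Lemma 1.** *Let Assumption A2 hold, and fix $A\subset[-R,R]^d$ with $Q_0(A)\ge13/16$. Let $X_1,\dots,X_M$ be i.i.d. from $Q_0$, with $M\ge C_0kK^2\log(2d/\delta)$. With probability at least $1-\delta$,*
$$
\sum_{i=1}^M\mathbf 1\{X_i\in A\}\langle X_i,u\rangle^2\ge\frac{\gamma^2M}4\qquad\text{for all }u\in\mathcal C.
$$

The proof is in Section A.1. We take $C_0\ge2$ and assume in all upper bounds that
$$
m\ge4C_0kK^2\log(2d/\delta). \tag{4}
$$

Two standard estimators serve as benchmarks. Let $\hat\theta^{\rm bss}$ minimize the residual sum of squares over $k$-sparse vectors. Let $\hat\theta^{\rm joint}$ minimize $\|\theta\|_1$ subject to
$$
\max_i|Y_i-\langle X_i,\theta\rangle|\le\tau:=\sigma\sqrt{2\log(2n/\delta)}.
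$$

**Proposition 1.** *Under Assumptions A1, A2 and condition (4), each of the following holds with probability at least $1-2\delta$:*
$$
\|\hat\theta^{\rm bss}-\theta^\star\|_2^2\le\frac{C\sigma^2k\log(2d/\delta)}{\gamma^2m},\qquad
\|\hat\theta^{\rm joint}-\theta^\star\|_2\le\frac{4\tau}\gamma.
$$

We prove this in Section A.2. The first bound is optimal up to its logarithm: if $Q_0=N(0,I_d)$ and the other rows vanish, even knowing the support leaves an error of order $\sigma^2k/m$.

The second estimator is a linear program. It asks for small loss on every subset of the observed pairs $(X_i,Y_i)$, which is an extreme form of joint DRO. The worst subsets are those with the largest noise, so its guarantee does not improve with $m$. This leads us to choose subpopulations from the covariates alone.

## 3 Variational Construction of the Weights

For a matrix $Z$, let $\|Z\|_1=\sum_{j,l}|Z_{jl}|$, and define
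$$
\ell_Z(x)=\frac8{\gamma^2}\,x^\top Zx,\qquad
\mathcal Z=\{Z\succeq0:\ \operatorname{tr}Z=1,\ \|Z\|_1\le16k\}.
$$
If $u\in\mathcal C$, then $uu^\top\in\mathcal Z$, and $\ell_{uu^\top}$ is a multiple of the conditional excess risk of $\theta^\star+u$.

Split $[n]$ into $J_1$ and $J_2$ by independent fair coins, and let $I_s=\{i\in J_s:\|X_i\|_\infty\le R\}$. By (3) and the minimax theorem,
$$
\min_{Z\in\mathcal Z}\sum_{i\in I_1}(\ell_Z(X_i)-1)_+
=\max_{h\in[0,1]^{I_1}}\ \min_{Z\in\mathcal Z}\ \sum_{i\in I_1}h_i(\ell_Z(X_i)-1).
$$
The two sides form a primal-dual pair of semidefinite programs. Using only $(X_i)_{i\in I_1}$, we compute in polynomial time a feasible pair $(\hat Z,\hat h)$ with duality gap at most one:
$$
\min_{Z\in\mathcal Z}\sum_{i\in I_1}\hat h_i(\ell_Z(X_i)-1)\ \ge\ \sum_{i\in I_1}(\ell_{\hat Z}(X_i)-1)_+-1. \tag{5}
$$
Our weights are
$$
w_i=\begin{cases}\hat h_i,& i\in I_1,\\ \mathbf 1\{\ell_{\hat Z}(X_i)\ge4\},& i\in I_2,\\ 0,&\text{otherwise.}\end{cases} \tag{6}
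$$
We measure their total mass and the size of the selected subpopulation by
$$
W=\sum_{i=1}^nw_i,\qquad T=\sum_{i\in I_1}\hat h_i+\#\{i\in I_1:\ell_{\hat Z}(X_i)\ge2\}.
$$

The weights have three properties. First, duality certifies curvature proportional to $T$.

**Lemma 2.** *For all $u\in\mathcal C$, we have $\sum_{i\in I_1}w_i\langle X_i,u\rangle^2\ge\gamma^2(T-1)/8$.*

This certificate may be vacuous, because the relaxation can overfit and assign small loss to the latent rows in $I_1$. It cannot do so on fresh rows.

**Lemma 3.** *Under Assumption A2, for every $Z\in\mathcal Z$, the set $A_Z=\{x:\|x\|_\infty\le R,\ \ell_Z(x)\ge4\}$ satisfies $Q_0(A_Z)\ge13/16$.*

Finally, few held-out rows are selected unless $T$ is large. The margin between the thresholds 2 and 4 plays the role that Hölder continuity of the witness plays in [9].

**Lemma 4.** *For any rows $X_1,\dots,X_n$, with probability at least $1-\delta$ over the split, $W\le3T+\Gamma$, where*
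$$
\Gamma=C\big(k^2K^4\log(4n)\log(2d)+\log(1/\delta)\big).
$$

The proofs are in Sections A.3 and A.4.

## 4 Tractable Error Bounds for the Reweighted Problem

### 4.1 The estimator

With the weights (6), we solve
$$
\hat\theta\in\arg\min_\theta\Big\{\frac12\sum_{i=1}^nw_i(Y_i-\langle X_i,\theta\rangle)^2+\lambda\|\theta\|_1\Big\},\qquad
\lambda=2\sigma R\sqrt{2W\log(2d/\delta)}. \tag{7}
$$
The full procedure is one semidefinite program followed by one Lasso. It uses $k,\sigma,\gamma,R$ and $\delta$, and needs no other knowledge of $m$, $Q_0$ or $Q_1$.

### 4.2 Finite-sample guarantees

**Theorem 1.** *Under Assumptions A1, A2 and condition (4), with probability at least $1-4\delta$,*
$$
\|\hat\theta-\theta^\star\|_2^2\le C\,\frac{\sigma^2K^2}{\gamma^2}\,k\log\frac{2d}\delta\,\Big(\frac1m+\frac{\min(n,\Gamma)}{m^2}\Big).
$$

We prove the theorem in Section A.5. Its content is that the weighted design has curvature of order $T+m$, while its noise has variance of order $T+\Gamma$. A large $T$ therefore compensates for the noise it admits.

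To cover the range $m\lesssim k^{3/2}$ as well, let $\tilde\theta=\hat\theta$ if $\|\hat\theta-\hat\theta^{\rm joint}\|_2\le8\tau/\gamma$, and let $\tilde\theta=\hat\theta^{\rm joint}$ otherwise.

**Corollary 1.** *In model (1), let $Q_0$ be isotropic and log-concave, and let the noise be as in Assumption A1. Suppose $m=\alpha n\ge Ck\log^3(2d/\delta)$. With probability at least $1-7\delta$, the squared error of $\tilde\theta$ is at most (2) times a fixed polynomial in $\log(2nd/\delta)$.*

The proof is in Section A.6.

## 5 Computational hardness of latent mixtures

We now show that the second term in (2) is unavoidable in two standard models of computation.

A *statistical query* algorithm accesses the distribution $P$ through the oracle $\mathrm{VSTAT}(n)$, which models the accuracy available from $n$ samples [10]. Given a function $f(x,y)\in[0,1]$ with mean $\mu$ under $P$, the oracle returns any value within $\max\{1/n,\sqrt{\mu(1-\mu)/n}\}$ of $\mu$.

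A *degree-$D$ statistic* is a polynomial of degree at most $D$ in the entries of $X_1,\dots,X_n$. We allow its coefficients to depend arbitrarily on the responses and on which rows are zero.

**Theorem 2.** *Let $d\ge2k^2$, let $m=\alpha n\ge1$, and let $D\ge3$ be an integer. Put*
$$
N=\min\Big\{n,\frac{k^2}{32D^2}\Big\},\qquad\epsilon^2=\min\Big\{\frac14,\frac{kN}{400Dm^2}\Big\},
$$
*and suppose $N\ge2m$. There are a finite set $\mathcal V$ of $k$-sparse unit vectors and distributions $(P_v)_{v\in\mathcal V}$ of the form (1), with $Q_0=N(0,I_d)$, $\xi\sim N(0,\sigma^2)$ and $\theta^\star=\sigma\epsilon v$, for which the following hold.*

*(a) For every randomized algorithm making at most $q\ge1$ queries, there are $v\in\mathcal V$ and a $\mathrm{VSTAT}(n)$ oracle for $P_v$ under which its output satisfies*
$$
\mathbb P\big(\|\hat\theta-\theta^\star\|_2<\sigma\epsilon/2\big)\le2q\,(2k/d)^{D-2}.
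$$

*(b) Let $\bar P=|\mathcal V|^{-1}\sum_vP_v^n$. There is a distribution $P_\circ$, under which the nonzero rows are standard Gaussian and independent of their responses, such that every degree-$D$ statistic $F\in L^2(P_\circ^n)$ satisfies*
$$
|\mathbb E_{\bar P}F-\mathbb E_{P_\circ^n}F|\le\big(\operatorname{Var}_{P_\circ^n}F\big)^{1/2}.
$$

The proof is in Section A.7. With $a=m/N$ and $\pi=N/n$, the covariates under $P_v$ have law
$$
(1-\pi)\,\delta_0+\pi a\,N(0,I_d)+\pi(1-a)\,N\big(0,\ I_d-(1-a)vv^\top\big). \tag{8}
$$
Most nonzero rows are nearly orthogonal to the signal. They dilute the correlation between $X$ and $Y$ by a factor of order $a$, and they are too few to reveal $v$ through their covariance.

Part (b) bears on estimation because an accurate estimate yields a test. If $\|\hat\theta-\theta^\star\|_2<\sigma\epsilon/2$, then $u=\hat\theta/\|\hat\theta\|_2$ has $\langle u,v\rangle^2>3/4$. A fresh nonzero row then has $\mathbb E\langle X,u\rangle^2\le13/16$ under $P_v$, against $1$ under $P_\circ$.

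Take $D$ of order $\log^2(nd)$. When $N\ge2m$, Theorem 2 matches (2) up to logarithms. When $N<2m$, the rate (2) is at most $C\sigma^2D^2k/m$, and the statistical lower bound matches it.

These results have three limits. Theorem 2 is unconditional for the two models above but is only evidence about general polynomial-time algorithms, and low-degree predictions can fail [11]. Theorem 1 requires the added rows to be independent of the latent ones, unlike the model of [14]. Assumption A2 also excludes some discrete designs, such as uniform random signs.

## References

1. M. Abramowitz and I. Stegun. *Handbook of Mathematical Functions*. 1964.
2. P. Bickel, Y. Ritov and A. Tsybakov. Simultaneous analysis of Lasso and Dantzig selector. *Ann. Statist.*, 2009.
3. S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford, 2013.
4. M. Brennan and G. Bresler. Reducibility and statistical-computational gaps from secret leakage. *COLT*, 2020.
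5. R.-D. Buhai, J. Ding and S. Tiegel. Computational-statistical gaps for improper learning in sparse linear regression. arXiv:2402.14103.
6. Y. Cheng and R. Ge. Non-convex matrix completion against a semi-random adversary. *COLT*, 2018.
7. A. d'Aspremont, L. El Ghaoui, M. Jordan and G. Lanckriet. A direct formulation for sparse PCA using semidefinite programming. *SIAM Review*, 2007.
8. I. Diakonikolas, D. Kane and A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*, 2017.
9. J. Duchi, T. Hashimoto and H. Namkoong. Distributionally robust losses for latent covariate mixtures. arXiv:2007.13982.
10. V. Feldman, E. Grigorescu, L. Reyzin, S. Vempala and Y. Xiao. Statistical algorithms and a lower bound for detecting planted cliques. *J. ACM*, 2017.
11. H. Jia and A. Vijayaraghavan. Low-degree method fails to predict robust subspace recovery. arXiv:2603.02594.
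12. A. Juditsky and A. Nemirovski. Accuracy guarantees for $\ell_1$-recovery. *IEEE Trans. Inform. Theory*, 2011.
13. J. Kelner, F. Koehler, R. Meka and D. Rohatgi. Lasso with latents: efficient estimation, covariate rescaling, and computational-statistical gaps. arXiv:2402.15409.
14. J. Kelner, J. Li, A. Liu, A. Sidford and K. Tian. Semi-random sparse recovery in nearly-linear time. arXiv:2203.04002.
15. D. Kunisky, A. Wein and A. Bandeira. Notes on computational hardness of hypothesis testing: predictions using the low-degree likelihood ratio. arXiv:1907.11636.
16. C. Ma, R. Pathak and M. Wainwright. Optimally tackling covariate shift in RKHS-based nonparametric regression. *Ann. Statist.*, 2023.
17. S. Mendelson. Learning without concentration. *J. ACM*, 2015.
18. N. Nisan and A. Wigderson. Hardness vs randomness. *J. Comput. System Sci.*, 1994.
19. R. Pathak and C. Ma. On the design-dependent suboptimality of the Lasso. arXiv:2402.00382.
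20. R. T. Rockafellar and S. Uryasev. Optimization of conditional value-at-risk. *J. Risk*, 2000.
21. R. Schapire, Y. Freund, P. Bartlett and W. S. Lee. Boosting the margin. *Ann. Statist.*, 1998.
22. Y. Zhang, M. Wainwright and M. Jordan. Lower bounds on the performance of polynomial-time algorithms for sparse linear regression. arXiv:1402.1918.

## A Proofs

### A.1 Proof of Lemma 1

Let $f_u(x)=\min\{1,|\langle x\mathbf 1_A(x),u\rangle|/\gamma\}$. Assumption A2 gives $\mathbb Ef_u\ge\frac{13}{16}-\frac1{16}=\frac34$. Let $\varepsilon_i$ be independent random signs. Symmetrization, the contraction principle and the sub-Gaussian maximal inequality [3] yield
$$
\mathbb E\sup_{u\in\mathcal C}\Big(\mathbb Ef_u-\frac1M\sum_if_u(X_i)\Big)
\le\frac{8\sqrt k}{\gamma M}\,\mathbb E\Big\|\sum_i\varepsilon_iX_i\mathbf 1_A(X_i)\Big\|_\infty
\le8K\sqrt{\frac{2k\log(2d)}M}.
$$
By the bounded differences inequality, with probability at least $1-\delta$ the supremum exceeds its mean by at most $\sqrt{\log(1/\delta)/(2M)}$. For large $C_0$, the supremum is then at most $1/4$.

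On this event, $M^{-1}\sum_if_u(X_i)\ge1/2$, and hence $M^{-1}\sum_if_u(X_i)^2\ge1/4$, for all $u\in\mathcal C$. The claim follows from $\mathbf 1_A(x)\langle x,u\rangle^2\ge\gamma^2f_u(x)^2$. ∎

### A.2 Proof of Proposition 1

Apply Lemma 1 to the rows in $G$, with $A=[-R,R]^d$. With probability at least $1-\delta$,
$$
\sum_{i\in G}\langle X_i,\Delta\rangle^2\ge\frac{\gamma^2m}4\|\Delta\|_2^2\quad\text{whenever }\|\Delta\|_1\le4\sqrt k\|\Delta\|_2. \tag{9}
$$

The error $\Delta$ of $\hat\theta^{\rm bss}$ is $2k$-sparse and satisfies $\|\mathbf X\Delta\|_2^2\le2\langle\xi,\mathbf X\Delta\rangle$. Thus $\|\mathbf X\Delta\|_2\le2\max_{|S|\le2k}\|\Pi_S\xi\|_2$, where $\Pi_S$ projects onto the span of the columns in $S$. A union bound over $S$, and over a $1/2$-net of the unit sphere of each span, bounds this maximum by $C\sigma\sqrt{k\log(2d/\delta)}$ with probability at least $1-\delta$. Now (9) gives the first bound.

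With probability at least $1-\delta$, the vector $\theta^\star$ is feasible for the second program. The error $\Delta$ of $\hat\theta^{\rm joint}$ then satisfies $\|\Delta\|_1\le2\sqrt k\|\Delta\|_2$ and $|\langle X_i,\Delta\rangle|\le2\tau$ for all $i$. By (9), $\gamma^2m\|\Delta\|_2^2/4\le4\tau^2m$. ∎

### A.3 Proofs of Lemmas 2 and 3

For Lemma 2, take $Z=uu^\top$ in (5) to get
$$
\frac8{\gamma^2}\sum_{i\in I_1}\hat h_i\langle X_i,u\rangle^2\ge\sum_{i\in I_1}\hat h_i+\sum_{i\in I_1}(\ell_{\hat Z}(X_i)-1)_+-1\ge T-1.
$$

For Lemma 3, write $Z=\sum_j\lambda_ju_ju_j^\top$ with unit vectors $u_j$ and nonnegative $\lambda_j$ summing to one. Let
$$
V=\sum_j\lambda_j\mathbf 1\{|\langle X,u_j\rangle|<\gamma\}.
$$
Then $\ell_Z(X)\ge8(1-V)$ and $\mathbb E_{Q_0}V\le1/16$. Markov's inequality gives $Q_0(\ell_Z(X)<4)\le Q_0(V>1/2)\le1/8$. The constraint $\|X\|_\infty\le R$ removes at most a further $1/16$. ∎

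### A.4 Proof of Lemma 4

The set $I=I_1\cup I_2$ does not depend on the split. Put $b=128kK^2$ and $t=\lceil2b^2\log(4n)\rceil$. Let $\mathcal N$ consist of all averages of $t$ matrices, with repetition, from $\{\pm16k\,e_je_l^\top\}_{j,l\le d}$. Then $|\mathcal N|\le(2d^2)^t$.

Each $Z\in\mathcal Z$ is a convex combination of these atoms, and each atom $E$ has $|\ell_E(X_i)|\le b$ for $i\in I$. Let $Z'$ be the average of $t$ independent draws from that combination. Hoeffding's inequality gives
$$
\mathbb P\Big(\max_{i\in I}|\ell_{Z'}(X_i)-\ell_Z(X_i)|>1\Big)\le2ne^{-t/(2b^2)}\le\tfrac12.
$$
So every $Z\in\mathcal Z$ has an approximant $Z'\in\mathcal N$ whose loss is within one of $\ell_Z$ on all rows in $I$.

For $Z'\in\mathcal N$, the set $S=\{i\in I:\ell_{Z'}(X_i)\ge3\}$ does not depend on the split. Hence
$$
\mathbb E\exp\Big(\frac{|S\cap I_2|-3|S\cap I_1|}2\Big)=\Big(\frac{e^{1/2}+e^{-3/2}}2\Big)^{|S|}\le1.
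$$
By Markov's inequality and a union bound, with probability at least $1-\delta$ all these sets satisfy
$$
|S\cap I_2|\le3|S\cap I_1|+2\log(|\mathcal N|/\delta).
$$
Apply this to an approximant of $\hat Z$. Its set $S$ contains every $i\in I$ with $\ell_{\hat Z}(X_i)\ge4$, and contains only indices with $\ell_{\hat Z}(X_i)\ge2$. Therefore
$$
\sum_{i\in I_2}w_i\le3\,\#\{i\in I_1:\ell_{\hat Z}(X_i)\ge2\}+\Gamma.
$$
Adding $\sum_{i\in I_1}\hat h_i$ completes the proof. ∎

### A.5 Proof of Theorem 1

*Curvature.* By Hoeffding's inequality and (4), we have $|G\cap J_2|\ge m/4$ except with probability $e^{-m/8}\le\delta$. Condition on such a split and on all rows outside $G\cap J_2$. This fixes $\hat Z$, while the rows in $G\cap J_2$ remain i.i.d. from $Q_0$. Their weights are $\mathbf 1\{X_i\in A_{\hat Z}\}$.

By Lemmas 3 and 1, with conditional probability at least $1-\delta$,
$$
\sum_{i\in I_2}w_i\langle X_i,u\rangle^2\ge\frac{\gamma^2m}{16}\qquad\text{for all }u\in\mathcal C.
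$$
Adding the bound of Lemma 2 and using $m\ge4$, we obtain
$$
\sum_{i=1}^nw_i\langle X_i,u\rangle^2\ge\kappa:=\frac{\gamma^2}{32}(T+m)\qquad\text{for all }u\in\mathcal C. \tag{10}
$$
In particular, $W>0$ and $\lambda>0$.

*Noise.* The weights depend only on the rows and the split. Given these, each coordinate of $\sum_iw_i\xi_iX_i$ is sub-Gaussian with variance proxy at most $\sigma^2R^2W$. Hence $\|\sum_iw_i\xi_iX_i\|_\infty\le\lambda/2$ with probability at least $1-\delta$.

*The error bound.* Work on these three events and that of Lemma 4. Let $\Delta=\hat\theta-\theta^\star$ and $S=\operatorname{supp}\theta^\star$. Optimality in (7) gives
$$
\frac12\sum_iw_i\langle X_i,\Delta\rangle^2\le\frac\lambda2\|\Delta\|_1+\lambda\big(\|\theta^\star\|_1-\|\hat\theta\|_1\big)\le\frac{3\lambda}2\|\Delta_S\|_1-\frac\lambda2\|\Delta_{S^c}\|_1.
$$
It follows that $\|\Delta\|_1\le4\|\Delta_S\|_1\le4\sqrt k\|\Delta\|_2$. So (10) applies and yields $\kappa\|\Delta\|_2^2\le3\lambda\sqrt k\|\Delta\|_2$. Substituting for $\kappa$ and $\lambda$,
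$$
\|\Delta\|_2^2\le C\,\frac{\sigma^2R^2}{\gamma^4}\,k\log\frac{2d}\delta\cdot\frac W{(T+m)^2}.
$$
Lemma 4 and $W\le n$ give $W\le3T+\min(n,\Gamma)$. Since $(T+m)^2\ge\max(4Tm,m^2)$,
$$
\frac W{(T+m)^2}\le\frac3{4m}+\frac{\min(n,\Gamma)}{m^2}.\qquad∎
$$

### A.6 Proof of Corollary 1

Generate each row by first drawing its mixture component, and condition on these draws. At least $\alpha n/2$ rows come from $Q_0$, except with probability $e^{-\alpha n/8}\le\delta$. Theorem 1 and Proposition 1 then apply with constant $\gamma$ and $K=O(\log 2d)$.

Let $e=\|\hat\theta-\theta^\star\|_2$, and suppose $\hat\theta^{\rm joint}$ has error at most $4\tau/\gamma$. If $e\le4\tau/\gamma$, then $\tilde\theta=\hat\theta$. In every case, $\tilde\theta$ has error at most $12\tau/\gamma$. Its error is therefore at most $3\min(e,4\tau/\gamma)$. ∎

### A.7 Proof of Theorem 2

By scaling, assume $\sigma=1$. The hypotheses imply $a\le1/2$, $k\ge8D$, and $\rho_0:=D/k\le1/8$.

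#### Preliminaries

We use the polynomial design of [18]. Choose a prime $p\in[d/(2k),d/k]$, so that $p\ge k$. Identify $kp$ of the coordinates with $[k]\times\mathbb F_p$, and fix $k$ distinct points of $\mathbb F_p$. Let $\mathcal V$ consist of the normalized indicator vectors of the graphs, over these points, of all polynomials of degree at most $D$. Then
$$
|\mathcal V|=p^{D+1},\qquad0\le\langle u,v\rangle\le\rho_0\quad\text{for distinct }u,v\in\mathcal V.
$$

Let $P_v$ have covariate law (8) and response $Y=\epsilon\langle v,X\rangle+\xi$. Since $\pi a=\alpha$, it has the form (1). On a nonzero row, $\zeta=\langle v,X\rangle$ has density $\nu=a\varphi_1+(1-a)\varphi_a$, where $\varphi_s$ is the $N(0,s)$ density. The response has density
$$
r=a\varphi_{1+\epsilon^2}+(1-a)\varphi_{1+a\epsilon^2}.
$$
The part of $X$ orthogonal to $v$ is standard Gaussian and independent of $(\zeta,Y)$.

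Define $P_\circ$ as follows. With probability $1-\pi$, set $X=0$ and draw $Y\sim N(0,1)$. Otherwise, draw $X\sim N(0,I_d)$ and $Y\sim r$ independently. Then
$$
g_v:=\frac{dP_v}{dP_\circ}-1=\mathbf 1\{x\ne0\}\big(L(\langle v,x\rangle,y)-1\big),\qquad
L(t,y)=\frac{\nu(t)\varphi_1(y-\epsilon t)}{\varphi_1(t)r(y)}.
$$

#### Correlations between the alternatives

We have $\nu\le a^{-1/2}\varphi_1$ and $r\ge\sqrt{4/5}\,\varphi_1$. Also, $\int\varphi_1(y-\epsilon t)^2/\varphi_1(y)\,dy=e^{\epsilon^2t^2}$. Therefore
$$
\iint L(t,y)^2\varphi_1(t)r(y)\,dt\,dy\le\sqrt{5/4}\;a^{-1/2}\,\mathbb Ee^{\zeta^2/4}\le2a^{-1/2}. \tag{11}
$$

Let $H_j$ be the orthonormal Hermite polynomials for $\varphi_1$, and expand $L(t,y)=\sum_{j\ge0}b_j(y)H_j(t)$. The coefficients are $b_j(y)=\mathbb E[H_j(\zeta)\mid Y=y]$, and $b_0=1$. For standard Gaussian $X$ and unit vectors $u,v$,
$$
\mathbb E\big[H_i(\langle u,X\rangle)H_j(\langle v,X\rangle)\big]=\mathbf 1\{i=j\}\langle u,v\rangle^j.
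$$
Writing $c_j=\int b_j(y)^2r(y)\,dy$, we conclude that
$$
\mathbb E_{P_\circ}[g_ug_v]=\psi(\langle u,v\rangle),\qquad\psi(s):=\pi\sum_{j\ge1}c_js^j. \tag{12}
$$

Cramér's inequality [1, 22.14.17] states that $|H_j(t)|\le1.09\,e^{t^2/4}$. Together with Jensen's inequality, it gives
$$
c_j\le\mathbb EH_j(\zeta)^2\le a+(1-a)\cdot1.19\,(1-a)^{-1/2}\le2.
$$

The first coefficient is much smaller. Given $Y=y$, the posterior probability that $\zeta$ came from the unit-variance component is
$$
\omega(y)\le\frac{a\,\varphi_{1+\epsilon^2}(y)}{(1-a)\,\varphi_{1+a\epsilon^2}(y)}\le2ae^{\epsilon^2y^2/2}.
$$
Within a component of variance $s$, the conditional mean of $\zeta$ is $s\epsilon y/(1+s\epsilon^2)$. Thus
$$
|b_1(y)|\le\epsilon|y|(\omega(y)+a)\le3a\epsilon|y|e^{y^2/8}.
$$
If $Y\sim N(0,s)$ with $s\le5/4$, then $\mathbb E[Y^2e^{Y^2/4}]=s(1-s/2)^{-3/2}\le5.5$. Hence $c_1\le50a^2\epsilon^2$.

Using $n\pi=N$ and $a=m/N$, these estimates give
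$$
n\psi(\rho_0)\le N\big(50a^2\epsilon^2\rho_0+4\rho_0^2\big)=\frac{50m^2\epsilon^2D}{Nk}+\frac{4ND^2}{k^2}\le\frac14. \tag{13}
$$
From (11) and $m\ge1$, we also have
$$
4n\psi(1)\le8Na^{-1/2}\le8N^{3/2}\le k^3. \tag{14}
$$

#### Statistical queries

For a query $f$, let $\mu_\circ$ and $\mu_v$ be its means under $P_\circ$ and $P_v$. The oracle for $P_v$ answers $\mu_\circ$ when this is a valid answer, and $\mu_v$ otherwise. Let $S$ be the set of $v$ for which $\mu_\circ$ is invalid, and put $\Delta_v=|\mu_v-\mu_\circ|$.

For $v\in S$, we have $\Delta_v>1/n$ and $\Delta_v^2>\mu_v(1-\mu_v)/n$. Consequently,
$$
s^2:=\operatorname{Var}_{P_\circ}f\le\mu_\circ(1-\mu_\circ)\le\mu_v(1-\mu_v)+\Delta_v\le2n\Delta_v^2.
$$
If $S$ is nonempty, then $s>0$, because $P_v$ is absolutely continuous with respect to $P_\circ$. Let $\varsigma_v=\operatorname{sign}(\mu_v-\mu_\circ)$. By Cauchy–Schwarz, (12) and (13),
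$$
\frac{|S|\,s}{\sqrt{2n}}\le\mathbb E_{P_\circ}\Big[(f-\mu_\circ)\sum_{v\in S}\varsigma_vg_v\Big]\le s\Big(|S|\psi(1)+\frac{|S|^2}{4n}\Big)^{1/2}.
$$
Rearranging and using (14) gives $|S|\le4n\psi(1)\le k^3$.

Now fix the algorithm's randomness and run it with the answers $\mu_\circ$. For all but $qk^3$ vectors $v$, the oracle for $P_v$ produces this same transcript and output. Distinct elements of $\mathcal V$ are at distance at least one, so the output is within distance less than $\epsilon/2$ of at most one $\epsilon v$. Averaged over $v$ and the algorithm's randomness, the success probability is at most
$$
\frac{qk^3+1}{p^{D+1}}\le\frac{2q}{p^{D-2}}\le2q\Big(\frac{2k}d\Big)^{D-2}.
$$
This proves (a).

#### Low-degree statistics

Let $\Lambda_v=\prod_{i=1}^n(1+g_v(X_i,Y_i))$, and let $\Pi$ be the orthogonal projection of $L^2(P_\circ^n)$ onto the degree-$D$ statistics. Given the responses and the positions of the zero rows, the other rows are independent standard Gaussians under $P_\circ^n$. So $\Pi$ retains exactly the terms of total Hermite degree at most $D$ in the expansion of $\Lambda_v$.

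Write $(1+\psi(s))^n=\sum_j\beta_js^j$, where all $\beta_j\ge0$. The computation leading to (12) gives
$$
\langle\Pi\Lambda_u,\Pi\Lambda_v\rangle=\sum_{j\le D}\beta_j\langle u,v\rangle^j.
$$
For $u\ne v$, this is at most $(1+\psi(\rho_0))^n\le e^{1/4}$, by (13). For $u=v$, it is at most $\rho_0^{-D}e^{1/4}\le k^De^{1/4}$. Hence $\bar\Lambda=d\bar P/dP_\circ^n$ satisfies
$$
\|\Pi\bar\Lambda\|^2\le e^{1/4}\Big(1+\frac{k^D}{p^{D+1}}\Big)\le e^{1/4}\Big(1+\frac1k\Big)<2.
$$
Since $\Pi\bar\Lambda$ has mean one, it follows that $\|\Pi\bar\Lambda-1\|\le1$. For any degree-$D$ statistic $F\in L^2(P_\circ^n)$,
$$
\mathbb E_{\bar P}F-\mathbb E_{P_\circ^n}F=\big\langle F-\mathbb E_{P_\circ^n}F,\ \Pi\bar\Lambda-1\big\rangle,
$$
and Cauchy–Schwarz proves (b). ∎
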